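# Sampling Noise Suffices for Training a Two-Layer Convolutional Network from Any Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of a two-layer non-overlapping convolutional network, with filter size $p$ and $k$ patches, can have a spurious local optimum. Zhou et al. (2019) showed that gradient descent with injected and annealed noise avoids it, and reaches squared error $\gamma$ after $\tilde O(k^4p^8+k^2p^3/\gamma)$ population gradients. They left open the analysis of ordinary stochastic gradient descent (SGD). We prove that no injected noise is needed. SGD with batch size one, and with a step size that switches between two values on a data-independent schedule, converges linearly to the global optimum from every initialization. It uses $\tilde O((p+k)\log(1/\gamma))$ samples, which is optimal in the dimension up to logarithms. We also prove that SGD stays trapped for exponentially long if all its steps are below $c/(p+k)$. For $p=O(k)$, this determines the peak step size needed for escape up to a constant factor.

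## 1 Introduction

SGD often finds good solutions of non-convex problems on which gradient descent (GD) can fail. A basic model for this phenomenon is the network $f(Z,w,a)=a^\top\sigma(Z^\top w)$, trained on Gaussian inputs labeled by a teacher of the same form. Du et al. (2018) showed that its loss can have a spurious local optimum, which attracts randomly initialized GD with constant probability.

Zhou et al. (2019) proved that GD converges globally if each gradient is evaluated at a randomly perturbed point and the perturbation is annealed. They extended this to perturbed SGD, with batches large enough to make the sampling noise negligible. In their experiments ordinary SGD escaped as well, but its iterate-dependent noise was outside their analysis. We therefore ask:

> ***Can SGD escape the spurious optimum using only its own sampling noise, and how fast?***

We show that it can, with a nearly linear number of samples. We study the perturbed SGD iteration of Zhou et al. with zero perturbation, batch size one, and no projection of the output weights. The table compares the guarantees, treating $|a^*|$ as a constant.

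| | Zhou et al. (2019) | Theorem 1 |
|---|---|---|
| Injected noise | initial radius of order $kp^2$ | none |
| Gradient | exact, or polynomial batch | one sample |
| Iterations | $\tilde O(k^4p^8+k^2p^3/\gamma)$ with exact gradients | $\tilde O((p+k)\log(1/\gamma))$ |
| Initial output weights | $\lvert a_0\rvert\le\lvert\mathbf 1^\top a^*\rvert/\sqrt k$ | arbitrary |
| Guarantee lasts | for a polynomial time | forever |
| Tuning depends on accuracy and confidence | yes | no |

The mechanism has three parts. Away from the global optimum, a few large steps inflate the output weights. The inflated weights amplify the sampling noise on the filter, which then forgets its position while small steps deflate them. At the global optimum the sampling noise vanishes, so later large steps are unlikely to undo convergence.

Section 2 gives the model and the algorithm. Section 3 contains the convergence analysis, Section 4 the lower bounds, and Section 5 related work and limitations. The appendices contain the remaining proofs.

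**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $x_\pm=\max(\pm x,0)$. For $b\in\mathbb R^k$, $b^\perp$ is the component of $b$ orthogonal to the all-ones vector $\mathbf 1$. We set $d=p+k$ and $\mathbb E[X;\mathcal A]=\mathbb E[X1_{\mathcal A}]$. A superscript $+$ marks the next iterate. One-step probabilities and expectations are conditional on the past.

## 2 Model and Algorithm

### 2.1 Neural Network Model

The input $Z\in\mathbb R^{p\times k}$ has independent $N(0,I_p)$ columns $Z_j$, and $\sigma$ is the entrywise ReLU. Given a teacher $(w^*,a^*)$ with $|w^*|=1$, we minimize

$$\mathcal L(w,a)=\tfrac12\,\mathbb E r^2,\qquad r=f(Z,w,a)-f(Z,w^*,a^*),$$

subject to $|w|=1$. If $\mathbf 1^\top a^*=0$, the spurious optimum of Du et al. is $(-w^*,\tilde a)$ with $\tilde a=-a^*/(\pi-1)$.

### 2.2 Optimization Algorithm

For one sample, put

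$$S=\sigma(Z^\top w),\qquad G=(I-ww^\top)\sum_j a_j1\{S_j>0\}Z_j .$$

The gradient of $r^2/2$ in $a$ is $rS$, and its manifold gradient in $w$ is $rG$. An SGD step of size $\eta_t$ draws a fresh sample and sets

$$a^+=a-\eta_t rS,\qquad w^+=\frac{w-\eta_t rG}{|w-\eta_t rG|}.\tag{1}$$

**Algorithm 1 (SGD with repeated step size annealing).** Start from any $(w_0,a_0)$ with $|w_0|=1$. In each epoch, do the following.

- **Phase I.** Toss a fair coin. On heads, take $T_1$ steps of size $H$. On tails, skip this phase.
- **Phase II.** Take $T_2$ steps of size $\eta$.

**Remark.** Both layers use the same step size. The weights are never reset, and the schedule can be drawn before any data are seen. The schedule alone cannot cause an escape, since GD started at the spurious optimum does not move under any step sizes.

## 3 Convergence Analysis

**Theorem 1.** *For every $\Lambda\ge1$ there are positive constants $c_0,C_0,C_1,C_2,c,C$, depending only on $\Lambda$, with the following property. Let $p,k\ge2$ and $\Lambda^{-1}\le|a^*|\le\Lambda$. With $\ell=\log(3+H+1/\eta)$, suppose that*

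$$H\ge\frac{C_0}{k},\qquad 0<\eta\le\frac{c_0}{d\,\ell^{10}},\qquad T_1=\lceil C_1\ell\rceil,\qquad T_2=\lceil C_2\ell^2/\eta\rceil .\tag{2}$$

*Then, from every initialization, the iterate after $s$ epochs satisfies*

$$\mathbb E\big[|w-w^*|^2+|a-a^*|^2\big]\le C(1+|a_0|^2)\,e^{-cs}.$$

*Moreover, for all $\gamma,\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|w_t-w^*|^2+|a_t-a^*|^2\le\gamma\quad\text{for all }\ t\ge\frac{C\ell^2}{\eta}\Big(\ell^2+\log\frac{2+|a_0|}{\gamma\delta}\Big).$$

Taking $H=C_0/k$ and $\eta$ a small multiple of $1/(d\log^{10}d)$ gives $\tilde O\big(d\log\frac{2+|a_0|}{\gamma\delta}\big)$ samples, where $\tilde O$ hides only powers of $\log d$.

The assumption $p,k\ge2$ is necessary. For $p=1$ the filter cannot move, and for $k=1$ every stochastic gradient vanishes at $(-w^*,0)$.

**Conventions.** We divide $a$ and $a^*$ by $|a^*|$. From now on $|a^*|=1$, and the filter step in (1) is multiplied by $\lambda\in[\Lambda^{-2},\Lambda^2]$, the original value of $|a^*|^2$. Put

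$$b=a-a^*,\qquad m=w^\top w^*,\qquad u=a^\top a^*,\qquad V=|b|^2+|w-w^*|^2/\lambda .$$

Thus $\lambda V$ is the squared error in the original variables.

The constants $c,C$ may change between lines. They depend only on $\Lambda$ and on constants fixed earlier. We fix $C_0,C_1,C_2$ in this order, and $c_0$ last. The symbol $o(1)$ denotes a deterministic quantity that tends to zero uniformly as $c_0\to0$. By (2), $1/\ell=o(1)$, $\eta d=o(1)$, and each of $d$, $1/\eta$, $1+H$ is at most $e^\ell$.

Let $\mu=1/\sqrt{2\pi}$ and $v=\frac12-\mu^2$ be the mean and variance of $S_j$. Define

$$\Sigma=vI+\mu^2\mathbf 1\mathbf 1^\top,\qquad |b|_\Sigma^2=b^\top\Sigma b,\qquad h(m)=\frac{(\pi-\arccos m)\,m+\sqrt{1-m^2}-1}{\pi-1}.$$

The first lemma controls the iterates near the global optimum. Let $V_\star=1/(400\Lambda^2)$.

**Lemma 2.** *A step of size $H$ satisfies $\mathbb EV^+\le e^{5\ell}V$. For $n$ steps of size $\eta$, let $\mathcal X$ be the event that $V_t>4V_\star$ for some $0\le t\le n$. There is a constant $c_*\in(0,v]$ such that*

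$$\mathbb P(\mathcal X)\le\frac{V_0}{4V_\star},\qquad \mathbb E[V_n;\mathcal X^c]\le e^{-c_*\eta n}V_0,\qquad \mathbb EV_n\le\min\{CV_0,\ e^{-c_*\eta n}V_0+C\}.$$

The proof is in Appendix A. Put $Q=e^{5\ell T_1}$, so that Phase I multiplies $\mathbb EV$ by at most $Q$. Choose $C_2\ge1$ so that $e^{-c_*\eta T_2/4}\le Q^{-3}$. For $n\ge T_2/2$ steps of size $\eta$, Lemma 2 and Markov's inequality give

$$V_0\le V_\star\quad\Longrightarrow\quad\mathbb P\big(V_n\le Q^{-2}/2\big)\ge1/2.\tag{3}$$

### 3.1 Phase I: Leaving the Local Optimum

**Theorem 3.** *If $C_0$ and $C_1$ are large enough and $V_0\ge V_\star$, then with probability at least $c$ the iterate after $T_1$ steps of size $H$ satisfies*

$$|b|\ge e^{10\ell},\qquad |b^\perp|\ge c|b|,\qquad a^{*\top}b^\perp\ge0.\tag{4}$$

The proof, in Appendix B, shows that a negative moment of $|b|_\Sigma$ contracts. The last two steps supply the other two conditions. No control of $w$ is needed.

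### 3.2 Phase II: Reaching the Global Optimum

We restart the iteration counter.

**Theorem 4.** *Suppose that $b_0$ satisfies (4) and $|b_0|\le Q$. For every $w_0$, after $T_2$ steps of size $\eta$ we have $\mathbb P(V_{T_2}\le Q^{-2}/2)\ge c$.*

*Proof.* We use four lemmas, proved in Appendix C. Set

$$\beta=1-\eta v,\qquad \rho_t=1+\beta^t|b_0|,\qquad A=(\eta p)^{-1/4},\qquad \bar\rho_t=\rho_t/A,$$

$$x_t=\sqrt p\,m_t,\qquad y_0=0,\qquad y_{t+1}=\beta y_t+\eta v\sqrt p\,h(m_t).$$

Note that $|x_t|,|y_t|\le\sqrt p$ and $c_0^{-1/4}\ell^{5/2}\le A\le e^{\ell/4}$.

Let $t_0=\lceil10\ell/\eta\rceil$. For a large constant $K$ and a small constant $\kappa$, let $t_1$ be the first time with $\bar\rho_t\le K$, and $t_2$ the first time with $\bar\rho_t\le\kappa$. These times are deterministic. The bounds on $|b_0|$ give $2t_0\le t_1<t_2\le T_2/4$.

First, the output weights follow the profile $\rho_t$, and their alignment is bounded below by a moving average of past filter alignments.

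**Lemma 5.** *There is $\omega=o(1)$ such that, with probability $1-o(1)$, for all $t_0\le t\le T_2$,*

$$\begin{gathered}1+|b_t|\ge c\rho_t,\qquad |b_t|_\Sigma\le C\rho_t,\qquad \sqrt p\,u_t\ge y_t-\omega\bar\rho_t,\\ |b_t|\le\beta^t|b_0|+1-y_t/\sqrt p+\omega\rho_t .\end{gathered}\tag{5}$$

Let $\tau$ be the first $t\ge t_0$ at which (5) fails. Before time $t_1$, the amplified noise removes any strong negative alignment.

**Lemma 6.** *There is a constant $L\ge1$ such that, for every sufficiently large constant $K$,*

$$\mathbb P(\tau>t_1,\ x_{t_1}\ge-L,\ y_{t_1}\ge-L)\ge1/2.$$

Between $t_1$ and $t_2$, noise and drift are comparable, and the noise can make both alignments positive.

**Lemma 7.** *Fix $K$ large enough. For every sufficiently small constant $\kappa$ there is $c_\kappa>0$ such that*

$$\mathbb P(\tau>t_2,\ x_{t_2}\ge1/2,\ y_{t_2}\ge1/4)\ge c_\kappa .$$

After $t_2$ the drift dominates, and the two alignments reinforce each other.

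**Lemma 8.** *Fix $\kappa$ small enough, and condition on any history up to $t_2$ in the event of Lemma 7. With probability at least $1/2$, either $\tau\le T_2$ or $V_{\lfloor T_2/2\rfloor}\le V_\star$.*

Hence $V_{\lfloor T_2/2\rfloor}\le V_\star$ with probability at least $c_\kappa/2-o(1)$. Applying (3) to the remaining steps finishes the proof. ∎

### 3.3 Combining the Epochs

*Proof of Theorem 1.* Let $V$ and $V'$ be the errors at the start and end of an epoch, and condition on the starting point. There is a constant $c_1\in(0,1)$ such that

$$V\le e^\ell\quad\Longrightarrow\quad\mathbb P(V'\le Q^{-2}/2)\ge c_1.\tag{6}$$

If $V\le V_\star$, this follows from (3) when the coin shows tails. Otherwise, apply Theorems 3 and 4 when it shows heads. The condition $|b|\le Q$ after Phase I fails with probability at most $Qe^\ell/Q^2=o(1)$.

Lemma 2 also gives $\mathbb EV'\le V/2+C'$ for a constant $C'\ge1$. Define

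$$\Phi(V)=\min(Q^2V,1)+\iota V,\qquad \iota=c_1/(4C').$$

We claim that $\mathbb E\Phi(V')\le(1-c_1/4)\Phi(V)$. There are three cases.

- If $V\le Q^{-2}$, the expected error at the start of Phase II is at most $QV$. By Lemma 2,
$$\mathbb E\Phi(V')\le\big(Q^2Q^{-3}+1/(4V_\star)+C\big)QV\le Q^2V/2\le\Phi(V)/2.$$
- If $Q^{-2}<V\le e^\ell$, then (6) gives
$$\mathbb E\Phi(V')\le1-c_1/2+\iota C'+\iota V/2\le(1-c_1/4)\Phi(V).$$
- If $V>e^\ell$, then $\mathbb E\Phi(V')\le1+\iota C'+\iota V/2\le\frac34\iota V$.

Since $\iota V\le\Phi(V)\le1+V$, the first assertion follows.

For the second, Lemma 2 bounds the expected sum of $V_t$ over one epoch by $CT_2Q$ times the error at its start. So the probability that $\lambda V_t>\gamma$ at some time after $s$ epochs is at most

$$CT_2Q(1+|a_0|^2)e^{-cs}/\gamma .$$

Finally, $\log(T_2Q)\le C\ell^2$, and each epoch has at most $2T_2$ steps. ∎

## 4 Lower Bounds

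Large steps are necessary. We keep the normalization of Section 3, but do not assume (2).

**Theorem 9.** *Let $\mathbf 1^\top a^*=0$ and $U=|a-\tilde a|^2+|w+w^*|^2/\lambda$. Run SGD from a point with $U_0\le V_\star$. Use any step sizes $\eta_t\in[0,\bar\eta]$, each chosen before its sample is drawn. If $\bar\eta\le c/d$, then for every $T\ge1$,*

$$\mathbb P\Big(\max_{t\le T}U_t>4V_\star\Big)\le CTe^{-c/\bar\eta}.$$

The proof is in Appendix D. For $p=O(k)$, a peak step size of $c/k$ therefore leaves SGD trapped for $e^{\Omega(k)}$ iterations. By Theorem 1, a peak of $C_0/k$ allows convergence in $\tilde O(k)$ iterations.

The dependence of Theorem 1 on the dimension is optimal up to logarithms.

**Proposition 10.** *Every estimator that uses $n$ samples has expected squared error at least $1-n/\max(p,k)$ for some teacher with $|a^*|=1$.*

*Proof.* Fix $w^*$ and draw $a^*$ uniformly from the unit sphere. The labels depend only on the projection of $a^*$ onto the span of the $n$ feature vectors. Given the data and this projection, the remaining component is symmetric about zero. Its expected squared norm is at least $1-n/k$, and this bounds the Bayes risk from below.

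For the bound $1-n/p$, fix $a^*=(1,0,\dots,0)^\top$, draw $w^*$ uniformly, and use the span of the first patches of the $n$ samples. ∎

## 5 Discussions

**Results for the Same Model.** The closest work is Zhou et al. (2019), from which we take the question and the division into an escape phase and a convergence phase. Du et al. (2018) require initial sign conditions, which they obtain by trying four sign flips. Cao and Gu (2019) prove linear convergence and near-optimal statistical rates, allowing label noise and general activations, but use a modified gradient and similar sign conditions. Du and Goel (2018) handle overlapping patches with a specially designed algorithm. Liu et al. (2019) avoid the spurious optimum by assuming that a known direction is close to the teacher filter. To our knowledge, Theorem 1 is the first polynomial guarantee for unmodified SGD from every initialization in this model.

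**Connections to Step Size Schedules.** Repeatedly raising the step size is the idea behind cyclical learning rates (Smith, 2017) and warm restarts (Loshchilov and Hutter, 2017). Phase I resembles the catapult of Lewkowycz et al. (2020). Kleinberg et al. (2018) and Mohtashami et al. (2022) prove escape results under structural assumptions on the objective. Azizian et al. (2025) estimate the global convergence time of SGD with small steps by large deviations.

**Borrowed Ideas.** Noise that vanishes at the optimum is known to give linear rates (Schmidt and Le Roux, 2013), and Wojtowytsch (2021) uses such noise to select global minima. Tan and Vershynin (2023) use SGD noise to forget an arbitrary initialization in phase retrieval. The separation of drift, martingale and normalization terms in Lemma 8 follows Ben Arous et al. (2021).

**Limitations.** Our schedule is not monotone. A single pass from $H$ to $\eta$ succeeds with constant probability from any point with $V_\star\le V\le e^\ell$, but we do not prove high-probability success for a monotone schedule. The coin is used only in (6), so that an iterate which has just entered the basin is sometimes left undisturbed. We have not optimized the logarithms or the dependence on $\Lambda$.

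## Appendix A. Preliminaries

The population loss and gradient computed by Du et al. (2018, Section 3) read, in our notation,

$$\begin{gathered}\mathbb Er^2=\mu^2(\mathbf 1^\top b)^2+v|a-h(m)a^*|^2+v\big(1-h(m)^2\big),\\ \mathbb E[rS]=\Sigma b+v(1-h(m))a^*,\qquad \mathbb E[rG]=-vu\,h'(m)(w^*-mw).\end{gathered}\tag{7}$$

Here $h'(m)=(\pi-\arccos m)/(\pi-1)\in[0,\frac32]$. The function $h$ is convex, with $h(-1)=-1/(\pi-1)$, $h(0)=0$, $h(1)=1$ and $0.7<h'(0)<1$. Therefore

$$h(m)\ge\tfrac23m_+-m_-,\qquad \tfrac12(1-m)\le1-h(m)\le\tfrac32\min(1-m,1).\tag{8}$$

We also use $|b|\le2|b|_\Sigma$ and $|b|_\Sigma^2\le k|b|^2$, and two standard inequalities.

- **Paley–Zygmund.** If $X\ge0$, then $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$.
- **Rio (2009).** For real martingale differences $X_s$ and $q\ge2$, $\|\sum_sX_s\|_q^2\le(q-1)\sum_s\|X_s\|_q^2$.

Write $r=b^\top S+\zeta$, where $\zeta=a^{*\top}(S-\sigma(Z^\top w^*))$. Put $\mathcal E=|b|_\Sigma+|w-w^*|$ and $Y=\max(|b|_\Sigma,1)$, so that $\mathcal E\le3Y$.

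**Lemma 11.** *For $q\ge2$ and deterministic vectors $f$,*

$$\|f^\top S\|_q\le C\sqrt q\,|f|_\Sigma,\qquad \|f^\top G\|_q\le C\sqrt q\,|f||a|,\qquad \|\zeta\|_q\le C\sqrt q\,|w-w^*|,$$

$$c\,\mathcal E\le\|r\|_2\le\|r\|_q\le C\sqrt q\,\mathcal E .$$

*If $|b|\ge C$, then $\|r\,e^\top G\|_2\ge c|b|^2$ for every unit vector $e\perp w$.*

*Proof.* The $S_j$ are independent and sub-Gaussian with mean $\mu$, which gives the first bound. Given $S$, the vector $G$ is centered Gaussian with covariance $\sum_ja_j^21\{S_j>0\}\,(I-ww^\top)$, which gives the second. The summands of $\zeta$ are independent, centered, and bounded by $|a_j^*|\,|(w-w^*)^\top Z_j|$. This gives the third bound and the upper bound on $r$.

For the lower bound on $r$, use (7) together with

$$1-h^2\ge(1-h)/2\ge|w-w^*|^2/8,\qquad |b|^2\le2|a-ha^*|^2+3(1-h).$$

Finally, given $S_j>0$, the variable $S_j$ has mean $2\mu$ and variance $1-2/\pi>v$. Since $\mu^2<v/2$,

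$$\mathbb E[(b^\top S)^2\mid S_j>0]\ge\mu^2(\mathbf 1^\top b+b_j)^2+v|b|^2\ge\tfrac12|b|_\Sigma^2 .$$

Hence $\|b^\top S\,e^\top G\|_2\ge\frac12|b|_\Sigma|a|$. As $\|\zeta\,e^\top G\|_2\le C|a|$, the last claim follows. ∎

**Proof of Lemma 2.** Since $G\perp w$, the normalization in (1) is a projection onto the unit ball. It therefore does not increase the distance to $\pm w^*$.

For a step of size $H$, Lemma 11 gives $\mathbb E|b^+|^2\le C(1+H^2k^2)V$. If $V\le1$, it also gives $\mathbb E|w^+-w^*|^2\le C(1+H^2pk)V$. If $V>1$, then $|w^+-w^*|^2\le4V$. Thus $\mathbb EV^+\le Ce^{4\ell}V\le e^{5\ell}V$.

For a step of size $\eta$, (7) gives

$$\mathbb E|b^+|^2\le|b|^2-2\eta|b|_\Sigma^2+C\eta|b|+C\eta^2kY^2\le(1-\eta v)|b|^2+C\eta .$$

Hence $\mathbb EV_n\le e^{-v\eta n}V_0+C$.

If $V\le4V_\star$, then $|b|\le0.1$, $u\ge0.9$ and $m\ge0$, and

$$\mathbb EV^+\le V-2\eta\big[|b|_\Sigma^2+v(1-h)a^{*\top}b+vuh'(1-m^2)\big]+C\eta^2d\,\mathcal E^2 .$$

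By (8), the bracket is at least $|b|_\Sigma^2+v(0.63-0.15)(1-m)\ge c\,\mathcal E^2$. So $\mathbb EV^+\le(1-c_*\eta)V$ in this region, which proves the bound on $\mathbb E[V_n;\mathcal X^c]$.

Let $t'$ be the first time with $V_{t'}>4V_\star$. Optional stopping gives $\mathbb E[V_{t'};\mathcal X]\le V_0$, and this bounds $\mathbb P(\mathcal X)$. Restarting at $t'$ gives $\mathbb E[V_n;\mathcal X]\le\mathbb E[V_{t'}+C;\mathcal X]\le CV_0$. ∎

## Appendix B. Proof for Phase I

We prove Theorem 3. All steps have size $H$, and the constants $c,C$ do not depend on $C_0\ge200$.

**Step 1: expansion has constant probability.** Let $\mathbb E_j$ be expectation under the density $S_j/\mu$. This changes only the law of the $j$-th patch, and the patches remain independent. Also

$$|\mathbb E_jr-\mathbb Er|=|\mathrm{Cov}(r,S_j)|/\mu\le2\sqrt{\mathrm{Var}\,r}.$$

The residual is a sum of independent contributions from the patches. Since $k\ge2$,

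$$\frac{\mathbb E[r^2\,\mathbf 1^\top S]}{\mu k}=\frac1k\sum_j\mathbb E_jr^2\ge\Big(1-\frac1k\Big)\mathrm{Var}\,r+\big(|\mathbb Er|-2\sqrt{\mathrm{Var}\,r}\big)_+^2\ge c\,\mathbb Er^2 .$$

Cauchy–Schwarz gives $\|r\,\mathbf 1^\top S\|_2\ge ck\mathcal E$, and Lemma 11 gives $\|r\,\mathbf 1^\top S\|_4\le Ck\mathcal E$. Moreover,

$$|b^+|_\Sigma\ge\mu H|r|\,\mathbf 1^\top S-|b|_\Sigma .\tag{9}$$

By Paley–Zygmund, there is a constant $c_2>0$ such that

$$\mathbb P\big(|b^+|_\Sigma\ge M\mathcal E\big)\ge c_2,\qquad M=cC_0-1.\tag{10}$$

We can make $M$ as large as we wish by increasing $C_0$.

**Step 2: strong contraction is rare.** We claim that

$$\mathbb P(Y^+\le\epsilon Y)\le C\sqrt\epsilon\qquad(0<\epsilon\le1).\tag{11}$$

We may assume that $\epsilon$ is small and $\epsilon Y\ge1$. Then $Y=|b|_\Sigma$.

*Case $k\le1/\epsilon$.* The vector $rS$ depends only on the projections of the patches onto a plane containing $w$ and $w^*$, and it is homogeneous of degree two in them. So $HrS=\chi f$, where $\chi\sim\chi^2_{2k}$ is independent of the random vector $f$. The event in (11) forces $\chi|f|_\Sigma/Y\in[1-\epsilon,1+\epsilon]$. The density of $\log\chi$ is at most $k^ke^{-k}/\Gamma(k)\le\sqrt k$. The probability is therefore at most $C\sqrt k\,\epsilon\le C\sqrt\epsilon$.

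*Case $k>1/\epsilon$ and $|b|\ge4\epsilon Y$.* The event forces $|b^+|\le|b|/2$. Since $b^+-b$ is parallel to $S$, this implies $(b^\top S)^2\ge\frac34|b|^2|S|^2$. By Chebyshev's inequality, outside probability $C/k$ we have $|S|^2\ge0.4k$ and $|b^\top S|\le0.5\sqrt k\,|b|$. These bounds exclude the event.

*Case $k>1/\epsilon$ and $|b|<4\epsilon Y$.* Here $|\mathbb Er|=\mu|\mathbf 1^\top b|\ge Y/2$ and $\mathrm{Var}\,r\le C(1+|b|)^2\le C\epsilon^2Y^2$. Outside probability $C\epsilon^2+C/k$, we have $|r|\ge Y/4$ and $\mathbf 1^\top S\ge\mu k/2$. Then $Y^+\ge Y$ by (9). This proves (11).

**Step 3: sustained growth.** Let $W=Y/Y^+$ and $0<\alpha\le1/8$. When $Y>1$, (10) and (11) give

$$\mathbb EW^\alpha\le\mathbb E\max(W,1)^\alpha-c_2(1-M^{-\alpha})\le1+C\alpha-c_2(1-M^{-\alpha}).$$

Fix $\alpha$ small and then take $M$ large, so that the right side is at most $\vartheta=1-c_2/2$.

Since $V_0\ge V_\star$, initially $\mathcal E\ge c$. By (10), $Y_1\ge8^{1/\alpha}$ with probability at least $c_2$. Condition on this event. The process $\vartheta^{1-t}Y_t^{-\alpha}$, stopped when $Y_t=1$, is a nonnegative supermartingale with initial value at most $1/8$. With probability at least $7/8$ it stays below $1$. In that case it is never stopped, and $Y_t>\vartheta^{-(t-1)/\alpha}$ for all $t\geq1$.

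Let $e$ be the unit vector along $(a^*)^\perp$, or any unit vector orthogonal to $\mathbf 1$ if $(a^*)^\perp=0$. Define

$$R=\frac{|e^\top b|+|b|/\sqrt k}{HY},\qquad X=\frac{|r|\,(|e^\top S|+|S|/\sqrt k)}{Y}.$$

Then $R^+\le(R+X)W$, $\|X\|_2\le C$, and $\mathbb EW^{2\alpha}\le C$. Hence $\mathbb E(R^+)^\alpha\le\vartheta R^\alpha+C$ when $Y>1$. Also $R_1\le4/H\le k$. Therefore

$$\mathbb E[R_t^\alpha;\,Y_1,\dots,Y_{t-1}>1]\le\vartheta^{t-1}k+C.$$

For $C_1$ large, with probability at least $3/4$ we thus have $Y\ge e^{12\ell}$ and $R\le C$ at time $T_1-2$.

In the next step, $W\le1/M$ and $X\le C$ hold together with probability at least $c_2/2$. On this event, the state at time $T_1-1$ satisfies

$$Y\ge Me^{12\ell},\qquad R\le C/M,\qquad b=\varsigma f+b',\qquad |b'|_\Sigma\le Y/M .$$

Here $b'$ is the previous value of $b$, $\varsigma\in\{\pm1\}$, and $f$ has nonnegative entries. In particular, $|f|_\Sigma\le2Y$ and $\mathbf 1^\top f\ge|f|_\Sigma\ge Y/2$.

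**Step 4: the last step.** Let $e'=-\varsigma e$. We first show that $\mathbb E[S_j(e'^\top S)_+]\ge c$ for every $j$.

Since $e'\perp\mathbf 1$, we have $e'^\top S=e'_j(S_j-\mu)+N$, where $N$ is centered and independent of $S_j$. Comparing its second and fourth moments gives $\mathbb E|N|\ge c(1-e_j'^2)^{1/2}$. With constant probability, $S_j\ge0.1$ and $e'_j(S_j-\mu)\ge0.1|e'_j|$. The claim follows from

$$\mathbb E(0.1|e_j'|+N)_+\ge\max\big(0.1|e'_j|,\ \mathbb E|N|/2\big)\ge c .$$

Consequently, $(f^\top S)(e'^\top S)_+$ has mean at least $cY$ and $L^2$ norm at most $CY$. It exceeds $cY$ with constant probability. Furthermore,

$$-r\,e^\top S=(f^\top S)(e'^\top S)-(b'^\top S+\zeta)\,e^\top S,$$

and the last term has $L^2$ norm at most $CY/M$. For $M$ large, $-r\,e^\top S\ge cY$ with constant probability.

After discarding events of smaller constant probability, we also have $|r|\le CY$, $|e^\top S|\le C$ and $|S|\le C\sqrt k$. These imply $|r|\ge cY$ and $|e^\top S|\ge c$. We may further assume $|S^\perp|\ge c\sqrt k$. For $k$ above a constant this follows from Chebyshev's inequality, and for bounded $k$ from $|S^\perp|\ge|e^\top S|$.

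On this event, $b^+=b-HrS$ satisfies

$$e^\top b^+\ge(c-R)HY,\qquad |(b^+)^\perp|\ge(c-R)HY\sqrt k,\qquad |b^+|\le CHY\sqrt k .$$

Take $M$ so large that $R\le c/2$. Since $HY\sqrt k\ge e^{11\ell}$, (4) follows. ∎

## Appendix C. Proof for Phase II

### C.1 Proof of Lemma 5

Let $B=I-\eta\Sigma$. Let $\xi_t=\mathbb E_t[r_tS_t]-r_tS_t$, where $r_t,S_t$ belong to step $t$ and $\mathbb E_t$ is conditional on the past. By (7), $b_t=B^tb_0-\bar b_t+n_t$, where

$$\bar b_t=\eta v\sum_{s<t}(1-h(m_s))B^{t-1-s}a^*,\qquad n_t=\eta\sum_{s<t}B^{t-1-s}\xi_s .$$

Put $\theta=1-\eta\mu^2k$ and $g_t=1+k\theta^t$. The eigenvalue of $B$ on $\mathbf 1^\perp$ is $\beta$, and its eigenvalue along $\mathbf 1$ lies in $[0,\beta\theta]$. Hence

$$|B^jf|_\Sigma^2\le\beta^{2j}(1+k\theta^{2j})|f|^2,\qquad |\bar b_t|\le1-y_t/\sqrt p,\qquad |\bar b_t|_\Sigma\le1.\tag{12}$$

The last bound follows by summing a geometric series in each eigenspace, using $0\le1-h\le3/2$.

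Let $q=3\ell$. We show by induction that $\|Y_t\|_q\le3\rho_t\sqrt{g_t}$ for $t\le T_2$. Lemma 11 gives $\|f^\top\xi_s\|_q\le Cq|f|_\Sigma\|Y_s\|_q$. For a unit vector $f$, Rio's inequality, the induction hypothesis and $\beta^{t-s}\rho_s\le\rho_t$ yield

$$\|f^\top n_t\|_q^2\le Cq^3\eta^2\rho_t^2\sum_{s<t}(1+k\theta^{2(t-1-s)})(1+k\theta^s)\le C\ell^5\eta\,\rho_t^2g_t .\tag{13}$$

Indeed, $\eta k\sum_{j\geq0}\theta^j=2\pi$, so $\eta$ times the sum is at most $\eta T_2+C+Ck\theta^t\le C\ell^2g_t$.

Apply (13) to an eigenbasis of $\Sigma$, whose trace is $k/2$. Minkowski's inequality gives

$$\big\||n_t|_\Sigma\big\|_q^2\le C\ell^5\eta k\,\rho_t^2g_t=o(1)\,\rho_t^2g_t .$$

Together with (12), this closes the induction.

For $t\ge t_0$, we have $\theta^t\le e^{-3\ell}$ and $g_t\le2$. A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-3\ell}$, and $T_2\le e^{2\ell}$. So, with probability $1-o(1)$, for all $t_0\le t\le T_2$,

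$$|n_t|_\Sigma\le o(1)\rho_t,\qquad \sqrt p\,|a^{*\top}n_t|\le C\ell^{5/2}A^{-1}\bar\rho_t=o(1)\bar\rho_t .$$

The three bounds on $b_t$ in (5) now follow from (12) and $|B^tb_0|\ge\beta^t|b_0^\perp|\ge c(\rho_t-1)$.

Finally, the sign condition in (4) gives $a^{*\top}B^tb_0\ge-\theta^t\rho_t$. Therefore

$$u_t=1+a^{*\top}b_t\ge y_t/\sqrt p-e^{-3\ell}\rho_t-|a^{*\top}n_t| .$$

Since $\sqrt p\,Ae^{-3\ell}=o(1)$, this proves the remaining bound. ∎

### C.2 One Step of the Filter

The filter update gives exactly

$$x^+=\frac{x+z}{\sqrt{1+D}},\qquad z=-\lambda\eta\sqrt p\;r\,G^\top w^*,\qquad D=\lambda^2\eta^2r^2|G|^2 .$$

Let $\nu_t=\eta^2p\rho_t^4=\eta\bar\rho_t^4$. For $t_0\le t<\tau$, equations (5) and (7) and Lemma 11 give

$$\mathbb Ez=\lambda\eta v\,h'(m)(1-m^2)\sqrt p\,u\ge-C\eta(y_-+\omega\bar\rho),\qquad \|z\|_6\le C\sqrt\nu,\qquad \|D\|_6\le C\nu .\tag{14}$$

If also $t<t_2$, then $|b_t|\ge c\kappa A-1$ is large, so the last claim of Lemma 11 applies. Using it along $w^*-mw$, and then along an orthonormal basis of the tangent space, gives

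$$\mathbb Ez^2\ge c(1-m^2)\nu,\qquad \mathbb ED\ge c\nu .\tag{15}$$

The constants in (14) and (15) do not depend on $K$ or $\kappa$. Given $G\ne0$, the direction of $G$ is uniform in the tangent space. Hence, for any value of $\nu$,

$$\mathbb E\frac{z^2}{1+D}\le p\,\mathbb E\Big[\frac{(G^\top w^*)^2}{|G|^2};\,G\ne0\Big]\le\frac p{p-1}\le2.\tag{16}$$

### C.3 Proof of Lemma 6

Let $t_0\le t<\min(t_1,\tau)$. Paley–Zygmund gives $\mathbb E(1+D)^{-1}\le1-c\min(\nu,1)$. Also $(x^+)_-^2\le(x_--z)^2/(1+D)$.

If $\nu\le1$, use $-z/(1+D)\le-z+|z|D$ and (14) to obtain

$$\mathbb E(x^+)_-^2\le(1-c\nu)x_-^2+C\nu\,x_-(1+K^{-4}y_-)+C\nu .$$

If $\nu>1$, then (16) gives $\|(x^+)_-\|_2\le\sqrt{1-c}\;x_-+\sqrt2$.

For $K$ large, Young's inequality gives in both cases

$$\mathbb E(x^+)_-^2\le(1-\alpha_t)x_-^2+\alpha_t\big(C_3+y_-^2/4\big),\qquad \alpha_t=c\min(\nu_t,1)\in[\eta,1],$$

with $C_3$ independent of $K$. By (8) and convexity, $(y^+)_-^2\le\beta y_-^2+\eta v\,x_-^2$.

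The two recursions imply that

$$J_t=\max\Big\{0,\ \ \mathbb E[(x_t)_-^2;\tau\ge t]-2C_3,\ \ \tfrac12\big(\mathbb E[(y_t)_-^2;\tau\ge t]-2C_3\big)\Big\}$$

satisfies $J_{t+1}\le(1-\eta v/2)J_t$. Since $J_{t_0}\le p$ and $t_1-t_0\ge10\ell/\eta$, we get $J_{t_1}\le1$. Markov's inequality and Lemma 5 prove the claim with $L^2=4(4C_3+3)$. ∎

### C.4 Proof of Lemma 7

We show that $x_t$ stays above the rising barrier

$$l_t=\min\{-L-1+(L+2)\eta(t-t_1),\ 1/2\}$$

with constant probability. The barrier equals $1/2$ from time $t_1'=t_1+\lceil1/\eta\rceil$ onward. We have $\bar\rho_t\ge K/2$ on $[t_1,t_1']$, and $\kappa^4\eta\le\nu_t\le K^4\eta$ on $[t_1,t_2)$. Unless stated otherwise, constants in this proof may depend on $K$ and $\kappa$. In particular, $t_2-t_1\le C/\eta$.

Let $\mathcal A_t$ be the event that $\tau>t$, $y_{t_1}\ge-L$, and $x_s>l_s$ for all $s\in[t_1,t]$. On $\mathcal A_t$, (8) gives $y_t\ge-L-1$.

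Fix a nondecreasing $C^3$ function $\psi$ that vanishes on $(-\infty,0]$, equals $s^4$ for small $s>0$, and equals $1$ on $[1/2,\infty)$. We claim that, on $\mathcal A_t$ and for $t_1\le t<t_2$,

$$\mathbb E\psi(x^+-l^+)\ge(1-C\eta)\psi(x-l)-C\eta^{3/2}.\tag{17}$$

If $x>2$, then $x^+<1$ requires $|z|\ge1/2$ or $D\ge1$. This has probability at most $C\eta$, so (17) holds.

Otherwise $|x|\le L+1$. Put $s=x-l>0$ and $\Delta=(x^+-l^+)-s$. Then

$$\Delta=z-xD/2-(l^+-l)+O(|z|D+D^2).$$

By (14), $\mathbb E\Delta\ge-C\eta$, $\mathbb E\Delta^2=\mathbb Ez^2+O(\eta^{3/2})$, and $\mathbb E|\Delta|^3=O(\eta^{3/2})$. By Taylor's theorem, it suffices to prove

$$\psi'(s)\,\mathbb E\Delta+\tfrac12\psi''(s)\,\mathbb Ez^2\ge-C\eta\,\psi(s).$$

The left side is always at least $-C\eta$. So it is enough to show that it is nonnegative for $s$ below a small constant. For such $s$ we have $x<1$, and there are two cases.

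- If $|x|\le1$, then $m^2\le1/2$, so $\mathbb Ez^2\ge c\eta$ by (15). The left side is at least $\eta(6cs^2-4Cs^3)\ge0$.
- If $x<-1$, then $l<-1$, so $t<t_1'$. By (14) and (15),
$$\mathbb E\Delta\ge\eta\big(cK^4-C(L+2)-o(1)\big),$$
where $c,C,L$ do not depend on $K$ or $\kappa$. Fix $K$ so large that this is positive. Both terms on the left side are then nonnegative.

This proves (17). Let $\Psi_t=\mathbb E[\psi(x_t-l_t);\mathcal A_t]$. Since $\psi$ vanishes when the barrier is crossed,

$$\Psi_{t+1}\ge(1-C\eta)\Psi_t-C\eta^{3/2}-\mathbb P(\tau=t+1).$$

Lemma 6 gives $\Psi_{t_1}\ge1/2$. Iterating and using Lemma 5, we obtain $\mathbb P(\mathcal A_{t_2})\ge\Psi_{t_2}\ge c-o(1)\ge c_\kappa$.

On $\mathcal A_{t_2}$, we have $x_t\ge1/2$ throughout $[t_1',t_2]$. Also $\beta^{t_2-t_1'}\le\bar\rho_{t_2}/\bar\rho_{t_1'}\le\kappa$. By (8), $y_{t_2}\ge\frac13-(L+2)\kappa$, which is at least $1/4$ for small $\kappa$. ∎

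### C.5 Proof of Lemma 8

Constants in this proof do not depend on $\kappa$. Fix a small constant $\epsilon\le1/12$. For $t\ge t_2$, put $\Pi_t=\prod_{s=t_2}^{t-1}\sqrt{1+D_s}$. Then $\Pi_tx_t=P_t+N_t$, where

$$P_t=x_{t_2}+\sum_{s=t_2}^{t-1}\Pi_s\,\mathbb E_sz_s,\qquad N_t=\sum_{s=t_2}^{t-1}\Pi_s(z_s-\mathbb E_sz_s).$$

The total remaining noise is

$$\Gamma=\sum_{t=t_2}^{T_2}\nu_t\le C\kappa^4+C\ell^2A^{-4}=C\kappa^4+o(1).$$

Apply Markov's inequality to $\sum_{t_2\le s<\min(\tau,T_2)}D_s$. Apply Doob's inequality to $N_t$, stopped at $\tau$ or when $\Pi_t>2$. Outside probability $C\Gamma/\epsilon^2$, we obtain

$$1\le\Pi_t\le1+\epsilon,\qquad |N_t|\le\epsilon\qquad\text{for }t_2\le t\le\min(\tau,T_2).$$

Choose $\kappa$ so that the exceptional probability is at most $1/2$. Assume these bounds and $\tau>T_2$.

Suppose that $P_t\ge1/2$ and $y_t\ge1/4$, as holds at $t_2$. Then $x_t\ge(1-3\epsilon)P_t\ge\frac34P_t$, and $\sqrt p\,u_t\ge y_t/2$ by (5). Equations (8) and (14) give

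$$P_{t+1}\ge P_t+c\eta(1-m_t)y_t,\qquad y_{t+1}\ge\beta y_t+\eta vP_t/2 .\tag{18}$$

By induction, the two lower bounds persist and $P_t$ is nondecreasing.

While $m_t\le1-\epsilon$, (18) shows that $P_t+c\epsilon y_t$ grows by a factor of at least $1+c'\epsilon\eta$ per step. This quantity lies between $1/2$ and $3\sqrt p$. Hence $m_{t_3}>1-\epsilon$ at some time

$$t_3\le t_2+C\ell/(\epsilon\eta)\le T_2/3 .$$

At that time $P_{t_3}\ge(1-2\epsilon)\sqrt p$. Since $P_t$ is nondecreasing, $m_t\ge1-5\epsilon$ on $[t_3,T_2]$.

At $t=\lfloor T_2/2\rfloor$, (8) gives $1-y_t/\sqrt p\le8\epsilon+2\beta^{t-t_3}=8\epsilon+o(1)$. The last bound in (5) then gives $|b_t|\le8\epsilon+o(1)$. Thus $V_t\le C\epsilon+o(1)\le V_\star$, provided $\epsilon$ was chosen small enough. ∎

## Appendix D. Proof of Theorem 9

Let $\tilde b=a-\tilde a$ and suppose $U\le4V_\star$. Then $|\tilde b|\le0.1$, $m\le0$ and $-u\ge0.36$.

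For a small constant $\epsilon$, let $\mathcal B$ be the event that $\bar\eta(|S|^2+\lambda|G|^2)\le\epsilon$. If $\bar\eta d$ is small enough, chi-square tail bounds give $\mathbb P(\mathcal B^c)\le2e^{-c/\bar\eta}$. On $\mathcal B$,

$$U^+\le U-\eta_tF,\qquad F=2r(N+G^\top w^*)-\epsilon r^2,\qquad N=\tilde b^\top S .$$

We have $\Sigma a^*=va^*$, and convexity gives $h(m)-h(-1)\le h'(m)(1+m)$. By (7),

$$\begin{aligned}\mathbb E[r(N+G^\top w^*)]&=|\tilde b|_\Sigma^2-v\big(h(m)-h(-1)\big)\tilde b^\top a^*-vuh'(m)(1-m^2)\\&\ge|\tilde b|_\Sigma^2+\tfrac14vh'(m)(1+m).\end{aligned}$$

If $U\ge V_\star$, this is at least $c(1+|\tilde b|_\Sigma^2)$. Since $\mathbb Er^2\le C(1+|\tilde b|_\Sigma^2)$, a small $\epsilon$ ensures $\mathbb EF\ge c$ in that case.

The variable $r-N$ is the residual at $(w,\tilde a)$. By Lemma 11, both $r-N$ and $G^\top w^*$ have bounded sub-Gaussian norm. Moreover,

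$$F\ge N^2-C\big((r-N)^2+(G^\top w^*)^2\big).\tag{19}$$

So $F_-$ has bounded sub-exponential norm.

We claim that $\mathbb E\min(F,L')\ge c$ for a large constant $L'$ whenever $V_\star\le U\le4V_\star$. If $|\mathbb EN|$ exceeds a large constant, this follows from (19) and $\mathrm{Var}\,N\le1$. Otherwise $\|F\|_2\le C$, and truncation changes the mean by at most $C/L'$.

The variable $\min(F,L')$ has bounded sub-exponential norm. Hence there is a constant $s_0>0$ such that, for all $s\in[0,s_0]$,

$$\mathbb Ee^{-sF}\le1\ \text{ if }V_\star\le U\le4V_\star,\qquad \mathbb Ee^{-sF}\le C\ \text{ if }U<V_\star .$$

Taking $s=s_0\eta_t/\bar\eta$ gives

$$\mathbb E\big[e^{s_0U^+/\bar\eta};\mathcal B\big]\le e^{s_0U/\bar\eta}+Ce^{s_0V_\star/\bar\eta}.$$

Stop the process $e^{s_0U_t/\bar\eta}$ when $U_t>4V_\star$, and set it to zero if $\mathcal B$ fails at or before that step. Its expectation at time $T$ is at most $(1+CT)e^{s_0V_\star/\bar\eta}$. By Markov's inequality and a union bound, the probability of leaving $\{U\le4V_\star\}$ by time $T$ is at most

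$$(1+CT)e^{-3s_0V_\star/\bar\eta}+2Te^{-c/\bar\eta}.\qquad∎$$
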